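# The Exact Exponent–Privacy Region for Testing Against Conditional Independence in Gaussian and Binary Gray-Wyner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer describes a memoryless source to several detectors over one common link and several private links. Each detector tests against conditional independence. Latent variables must be kept private from single detectors and from coalitions, under either hypothesis. We determine the region of rates, type II error exponents and leakage rates in two models. In the first, the observation is a scalar Gaussian, and the side information and latent variables are arbitrary jointly Gaussian vectors. In the second, a uniform bit is seen through binary symmetric channels. The result holds for any number of detectors, any type I error constraints and any tree of links. For two detectors and vanishing type I errors, it extends to arbitrary acyclic networks of noiseless links. The optimal code is a layered random binning in which all detectors read prefixes of the same bin indices. The converse rests on Costa's entropy power inequality and a binary counterpart.

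## I. Introduction

This paper concerns privacy-aware hypothesis testing in the Gray-Wyner network, a problem posed by Abbasalipour and Mirmohseni [1]. An observer sends a common message to all detectors and a private message to each. Every detector uses its messages and its side information to decide between two hypotheses, and it should learn little about a latent source. The authors of [1] proposed an inner bound for two detectors and left optimality open.

The difficulty lies in the common link. A bit placed there may raise the exponent of one detector, reveal a secret to a second, and be useless to a third until that detector's private message arrives. A converse must control all these effects together, although they enter with opposite signs.

We solve the problem for testing against conditional independence in the scalar Gaussian and binary symmetric models. To any set of messages we attach a row of numbers. The row records how the information between the messages and a noisy copy of the source grows as the noise decreases. Every rate, exponent and leakage is computed from partial sums of such rows. We determine which families of rows an encoder can produce. We also show that the row of a coalition can be held to the coordinatewise maximum of its members' rows, which is the least possible value. General alternative hypotheses and general finite sources are not covered.

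### A. Background

Ahlswede and Csiszár [2] found the optimal exponent for testing against independence with one detector. Rahman and Wagner [3] did the same for conditional independence.

Salehkalaibar, Wigger and Timo [4] studied two detectors without privacy. They solved testing against independence on the Gray-Wyner network. For conditional independence they obtained a converse when there is only a common link and a less noisy condition holds. With private links they gave an inner bound [4, Sec. III-E].

Sreekumar, Cohen and Gündüz [5] solved a one-detector problem with privacy and vanishing type I error, and showed that the strong converse fails. Faour, Hamad, Sarkiss and Wigger [6] found the dependence on the type I error for one detector and an eavesdropper interested in the observation itself. We know of no matching converse for several detectors with separate secrets.

Several ingredients of our proof come from earlier work.

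- The study of all information quantities that a single encoder can produce is the entropy characterization problem of Csiszár and Körner [7, Ch. 15]. We use their telescoping argument.
- Layered binning is due to Heegard and Berger [8], and Tian and Diggavi [9] refined its bin indices across stages. Like [1], we analyze binning through the duality of Yassaee, Aref and Gohari [10].
- Costa's inequality [11] was applied to layered secrecy in [12]. Bustin and Shamai [13] showed that superposition codes are extremal under estimation constraints at several signal-to-noise ratios. That is the closest precedent for our Gaussian result on a single link. Our binary inequality is a relative of Mrs. Gerber's lemma [14].
- Randomizing the set of detectors that are served follows [6], [15]. Bounding the variance of an information density by Poincaré's inequality follows [16].

### B. Main contributions

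All of the following concern testing against conditional independence in the two models above.

1. We determine the rate–exponent–leakage region for any number of detectors on a Gray-Wyner network or a tree of links, and for all type I error constraints (Theorem 1). Even without privacy, this settles the scalar Gaussian case of the problem in [4, Sec. III-E].
2. The region allows privacy requirements against any coalitions and under both hypotheses.
3. For two detectors and vanishing type I errors, we solve the problem on every acyclic network of noiseless links with deterministic relays (Corollary 2).

Section II sets up the problem, Section III states the results, and Section IV proves them. Supporting proofs are in the appendices.

## II. Preliminaries and System Model

### A. Notations and Definitions

Logarithms are to base 2, $h_2$ is the binary entropy function, and $\mathsf D$ is relative entropy. Inequalities, maxima and minima between vectors are coordinatewise.

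A *view* $T$ is the output of a channel with input $X$. The sequence $T^n$ is produced from $X^n$ memorylessly, and is independent of all messages given $X^n$. Two views are *equivalent* if each is a stochastically degraded version of the other. By data processing, equivalent views give the same value of $H(M|T^n)$ for every message $M$.

**Definition 1 (Models and levels).** Let $t\in[0,1]$.

- In the *Gaussian model*, $X$ and $N$ are independent standard normal variables and $Y(t)=\sqrt t\,X+\sqrt{1-t}\,N$. We put $\varphi(x)=-\frac12\log(1-x)$ and $\mathcal U=[0,1)$.
- In the *binary model*, $X$ is uniform on $\{\pm1\}$ and $Y(t)$ is the output of a binary symmetric channel with crossover probability $(1-\sqrt t)/2$. We put $\varphi(x)=1-h_2((1-\sqrt x)/2)$ and $\mathcal U=[0,1]$.

A view has *level* $t$ if it is equivalent to $Y(t)$.

In both models, views $Y(u)$ and $Y(t)$ that are independent given $X$ have mutual information $\varphi(tu)$. In the Gaussian model, every vector $T$ that is jointly Gaussian with $X$ has a level, namely $1-\mathrm{Var}(X|T)$. The reason is that $\mathbb E[X|T]$ is a sufficient statistic.

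Fix a grid $0=t_0<t_1<\dots<t_k=1$. We write $Y_l=Y(t_l)$ and realize these views as a cascade $X=Y_k\to Y_{k-1}\to\dots\to Y_0$. Put
$$\kappa_l(u)=\varphi(t_lu)-\varphi(t_{l-1}u),\qquad l\in[1:k].$$

**Definition 2 (Admissible row).** A vector $\Delta\in\mathbb R^k$ is *admissible* if
$$\Delta=(\kappa_1(u_1),\dots,\kappa_k(u_k))\quad\text{for some }u_1\le\dots\le u_k\text{ in }\mathcal U.$$

For grid points $a\le b$, let $\Delta(a,b]$ be the sum of the entries whose index satisfies $a<t_l\le b$. Let $|\Delta|=\Delta(0,1]$.

The admissible rows form a closed convex set that is also closed under maxima and minima (Lemma 1 in Appendix A).

### B. System Model and Problem Formulation

There are $K$ detectors and links $0,\dots,K$. The links form a tree with root $0$, in which link $j\ge1$ has a parent $j^-<j$. A possibly stochastic encoder maps the i.i.d. sequence $X^n$ to $M=(M_0,\dots,M_K)$, where $M_j$ takes at most $2^{nR_j}$ values.

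Let $M_{[j]}$ be the messages on the path from $0$ to $j$, and let $M_{[G]}=(M_{[j]})_{j\in G}$. Detector $j$ reads $M_{[j]}$. The Gray-Wyner network is the case $j^-=0$ for all $j$, in which $M_{[j]}=(M_0,M_j)$.

Detector $j$ also observes $Z_j^n$. For a given function $C_j$ of $Z_j$, it tests
$$H_0:\ (X,Z_j)\sim p_{XZ_j}\qquad\text{against}\qquad H_1:\ (X,Z_j)\sim p_{Z_j}\,p_{X|C_j}.$$
A constant $C_j$ gives testing against independence. The type I and type II error probabilities are $\alpha_{n,j}$ and $\beta_{n,j}$. As in [1], the law of $X$ is the same under both hypotheses.

There are finitely many *privacy requirements*, indexed by $g$. Each consists of a nonempty set $G_g\subseteq[1:K]$ and a view $(W_g,S_g)$, where $W_g$ is known to the detectors in $G_g$ and $S_g$ is latent. Its leakage is
$$\tfrac1n I(S_g^n;M_{[G_g]}\,|\,W_g^n).$$
The requirement of [1] has $G_g=\{j\}$ and $W_g=Z_j$. For discrete $S_g$, the equivocation rate is $H(S_g|W_g)$ minus the leakage. A coalition $G$ has $W_g=(Z_j)_{j\in G}$. Privacy under both hypotheses is expressed by two requirements, one for each law of $(X,W_g,S_g)$.

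**Standing assumption.** In the Gaussian model, $(X,Z_j)$ is jointly Gaussian under $H_0$, $C_j$ is linear in $Z_j$, and each $(X,W_g,S_g)$ is jointly Gaussian. Dimensions and covariances are arbitrary, and no Markov condition is imposed. In the binary model, alphabets are finite and each of the views $C_j$, $Z_j$ (under $H_0$), $W_g$ and $(W_g,S_g)$ has a level. This holds, for example, when the variables lie on a cascade of binary symmetric channels starting at $X$.

Denote the levels of these four views by $c_j\le z_j$ and $a_g\le b_g$, respectively. We choose the grid to contain all of them.

**Definition 3.** Let $\boldsymbol\epsilon\in[0,1)^K$. A nonnegative tuple $(\boldsymbol\theta,\boldsymbol R,\boldsymbol L)$ is *achievable* if some sequence of codes with rates $\boldsymbol R$ satisfies, for all $j$ and $g$,
$$\limsup_n\alpha_{n,j}\le\epsilon_j,\qquad\liminf_n-\tfrac1n\log\beta_{n,j}\ge\theta_j,\qquad\limsup_n\tfrac1nI(S_g^n;M_{[G_g]}|W_g^n)\le L_g .$$
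The region $\mathcal R(\boldsymbol\epsilon)$ is the closure of the set of achievable tuples.

We use $\liminf$ for the exponents, where [1] has $\limsup$, so that all detectors are served at the same blocklengths.

## III. Main Result

An *array* is a list $(\Delta_0,\dots,\Delta_K)$ of admissible rows. It *fits* $\boldsymbol R$ if
$$|\Delta_0|\le R_0,\qquad\Delta_j\ge\Delta_{j^-},\qquad|\Delta_j|-|\Delta_{j^-}|\le R_j\quad(j\in[1:K]).\tag{1}$$
We write $\Delta_G=\max_{j\in G}\Delta_j$.

**Theorem 1.** *In the Gaussian model and in the binary model, a nonnegative tuple $(\boldsymbol\theta,\boldsymbol R,\boldsymbol L)$ belongs to $\mathcal R(\boldsymbol\epsilon)$ if and only if there are a pmf $\pi$ on the subsets $A\subseteq[1:K]$ and arrays $\Delta^A$, each fitting $\boldsymbol R$, such that*
$$\sum_{A\not\ni j}\pi(A)\le\epsilon_j\qquad\text{for all }j,\tag{2}$$
$$\theta_j\le\Delta^A_j(c_j,z_j]\qquad\text{whenever }j\in A\text{ and }\pi(A)>0,\tag{3}$$
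$$L_g\ge\sum_A\pi(A)\,\Delta^A_{G_g}(a_g,b_g]\qquad\text{for all }g.\tag{4}$$

The set $A$ consists of the detectors that the observer chooses to serve. For $\boldsymbol\epsilon=\mathbf0$ only $A=[1:K]$ occurs, and membership in the region is a convex feasibility problem in $k(K+1)$ real variables. On the Gray-Wyner network the common row can then be eliminated.

**Corollary 1.** *In either model, on the Gray-Wyner network, $(\boldsymbol\theta,\boldsymbol R,\boldsymbol L)\in\mathcal R(\mathbf0)$ if and only if there are admissible rows $\Delta_1,\dots,\Delta_K$ such that, for all $j$ and $g$,*
$$|\Delta_j|\le R_0+R_j,\qquad|\Delta_j|-\big|\min_i\Delta_i\big|\le R_j,\tag{5}$$
$$\theta_j\le\Delta_j(c_j,z_j],\qquad L_g\ge\Delta_{G_g}(a_g,b_g].\tag{6}$$

For the next statement, let the observer be the source node of a finite acyclic network of noiseless rate-limited edges. The relays are deterministic and have no side information. Two detectors are sinks reachable from the observer, and $M_{[j]}$ is everything that enters sink $j$. Let $\mu_G$ be the minimum cut between the observer and the sinks in $G$. The region is defined as in Definition 3, with the edge rates in place of $\boldsymbol R$.

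**Corollary 2.** *In either model, the region of this network for $\boldsymbol\epsilon=\mathbf0$ consists of the tuples for which some admissible rows $\Delta_1,\Delta_2$ satisfy (6) and*
$$|\Delta_1|\le\mu_{\{1\}},\qquad|\Delta_2|\le\mu_{\{2\}},\qquad|\max(\Delta_1,\Delta_2)|\le\mu_{\{1,2\}}.$$

**Example.** Take the Gaussian Gray-Wyner network with $K=2$, $\boldsymbol\epsilon=\mathbf0$ and $\theta_1=0$. Detector 2 tests against independence. The only privacy requirement is $L=0$ at Detector 1, with levels $a<b<z_2$. The largest exponent at Detector 2 is
$$\min\Big\{\varphi\big(z_2(1-2^{-2(R_0+R_2)})\big),\ \ R_2+\varphi\Big(\frac{z_2-b}{1-b}\,(1-2^{-2R_0})\Big)\Big\}.\tag{7}$$
For $R_0>0$ this is positive even when $R_2=0$, although Detector 1 then reads every message that Detector 2 reads.

**Remark.** Theorem 1 conflicts with the inner bound of [1, Thm. 1], if the minimum in the third exponent there is taken over nonempty sets, as in its proof. Let $X$ be a fair bit, $Z_1$ constant and $S_1=X$. Let $Z_2$ equal $X$ under $H_0$ and be independent of $X$ under $H_1$. Corollary 1 gives $\theta_2\le L_1+R_2$.

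In the notation of [1], let $Y_0,Y_1$ be fair bits independent of each other and of $X$, and let $Y_2=(Y_0,X)$. Take $R_0=R_1=2$ and $\tilde R_0=\tilde R_1=\tilde R_2=1/4$. That bound then gives $L_1=0$ and an exponent $\theta_2$ that stays bounded away from zero as $R_2\to0$. The cause is that randomness shared only with Detector 2 acts as a secret key, and stops doing so once it is fixed. In our proof all shared randomness is public.

## IV. Proof of the Main Result

Subsection A states two results on output statistics, one for layered binning and one for arbitrary encoders. Subsection B uses the first to construct codes, and Subsection C uses the second to prove the converse. Subsection D derives the corollaries.

### A. Output statistics of layered binning and of arbitrary encoders

Let $V_0$ be constant, and let $V_1,\dots,V_m$ be finite-valued variables such that $V_{s-1}$ is a function of $V_s$. For every $s\geq 1$ and every sequence $v_s^n$, draw an independent infinite string $B_s(v_s^n)$ of fair bits. For a vector $\ell$ of $m$ nonnegative integers, let $B[\ell]$ consist of the first $\ell_s$ bits of $B_s(V_s^n)$, for $s\in[1:m]$. Entropies are computed with the strings fixed, and $\mathbb E_{\mathcal B}$ averages over the strings.

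**Theorem 2.** *Let $(V_m^n,T^n)$ be i.i.d., where $T$ has an arbitrary alphabet, and put*
$$\Gamma=\min_{0\le s\le m}\Big\{nH(V_s|T)+\sum_{i>s}\ell_i\Big\}.$$

*(a) For all strings, $H(B[\ell]\,|\,T^n)\le\Gamma$. Moreover, $\mathbb E_{\mathcal B}H(B[\ell]\,|\,T^n)\ge\Gamma-O(\sqrt n)$.*

*(b) If $\sum_{i\le s}\ell_i\le nH(V_s|T)-n^{3/4}$ for all $s\ge1$, then $\sum_i\ell_i-\mathbb E_{\mathcal B}H(B[\ell]\,|\,T^n)\to0$.*

*Proof.* See Appendix B. ∎

The second result allows the source to be conditioned on an event of non-vanishing probability.

**Theorem 3.** *Consider either model and fix $\eta>0$. Along a sequence of blocklengths $n\to\infty$, let the law of $X^n$ be at most $1/\eta$ times the i.i.d. law, and let $M$ be a finite-valued message generated from $X^n$. If the finite limits*
$$\lim\tfrac1n\big[H(M|Y_{l-1}^n)-H(M|Y_l^n)\big],\qquad l\in[1:k],$$
*exist, then they form an admissible row.*

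*Proof.* See Appendix C. ∎

### B. Proof of Theorem 1: achievability

Fix $\delta>0$ and one array that fits $\boldsymbol R$. Write its entries as $\Delta_{j,l}=\kappa_l(u_{j,l})$. Since $\kappa_l$ is strictly increasing, $u_{j,l}\ge u_{j^-,l}$. Constants in $O(\delta)$ depend only on $k$.

*Step 1: Choosing the layers and the dual protocol.*

Let $w_1<\dots<w_m$ be the distinct values among the $u_{j,l}$. Take a cascade $X\to U_m\to\dots\to U_1$ in which $U_s$ is a copy of the view $Y(w_s)$. The cascade is independent of all other views given $X$. Let $V_s=(\zeta,U_1,\dots,U_s)$, where $\zeta$ is an independent fair bit.

In the Gaussian model, replace each $U_i$ in $V_s$ by a finite quantization. Mutual information converges as the quantizers are refined, so in both models we may assume
$$|I(V_s;Y_l)-\varphi(t_lw_s)|\le\delta\qquad\text{for all }s\geq 1\text{ and all }l.\tag{8}$$

Put $e_s(l)=H(V_s|V_{s-1},Y_l)$, which is nonincreasing in $l$. Define
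$$\tau_{j,s}=\#\{l\in[1:k]:u_{j,l}<w_s\},\qquad\ell_{j,s}=\lfloor n\,e_s(\tau_{j,s})\rfloor.$$
The threshold $\tau_{j,s}$ is nondecreasing in $s$, and $\tau_{j,s}\le\tau_{j^-,s}$. Since $u_{j,l}$ is nondecreasing in $l$,
$$\tau_{j,s}<l\iff w_s\le u_{j,l}.\tag{9}$$
Also put $\ell^F_1=\lfloor ne_1(k)-n^{3/4}\rfloor$, and $\ell_s^F=\lfloor ne_s(k)\rfloor$ for $s\ge2$. The bit $\zeta$ ensures that $\ell_1^F\ge0$ for large $n$. As vectors, $\ell^F\le\ell_0$ and $\ell_{j^-}\le\ell_j$.

In *Protocol A*, $(X^n,V_m^n)$ is i.i.d. and $F=B[\ell^F]$. From each string $B_s(V_s^n)$, the message $M_0$ takes the bits in positions $(\ell^F_s,\ell_{0,s}]$, and $M_j$ takes those in positions $(\ell_{j^-,s},\ell_{j,s}]$. All detectors thus read prefixes of the same strings. For every nonempty $G\subseteq[0:K]$,
$$(F,M_{[G]})\ \text{ and }\ B\big[\max_{j\in G}\ell_j\big]\ \text{ determine each other.}\tag{10}$$

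*Step 2a: Entropies in the dual protocol.*

Apply Theorem 2(a) to the vector in (10) and $T=Y_l$, for every $G$ and $l$. Apply Theorem 2(b) to $\ell^F$ and $T=X$. The finitely many gaps $(\Gamma-H)/n$ and the gap $\sum_s\ell_s^F-H(F|X^n)$ are nonnegative, and their means tend to zero. Fix strings for which all these gaps tend to zero.

Fix $G$ and let $\tau_s=\min_{j\in G}\tau_{j,s}$. Then
$$\frac1nH(F,M_{[G]}|Y_l^n)\to\min_s\Big\{\sum_{i\le s}e_i(l)+\sum_{i>s}e_i(\tau_i)\Big\}=\sum_ie_i(\max\{l,\tau_i\}).\tag{11}$$
The equality holds because the indices with $\tau_i\le l$ form an initial segment. One choice of $s$ therefore picks the smaller term for every $i$.

Subtract (11) at $l$ from (11) at $l-1$. Only the indices with $\tau_i<l$ contribute. By (9), these are the indices $i\le s^*$, where $w_{s^*}=\max_{j\in G}u_{j,l}$. Their total contribution is $I(V_{s^*};Y_l)-I(V_{s^*};Y_{l-1})$. By (8), for large $n$,
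$$\frac1n\big[H(F,M_{[G]}|Y_{l-1}^n)-H(F,M_{[G]}|Y_l^n)\big]=\max_{j\in G}\Delta_{j,l}+O(\delta).\tag{12}$$

The number of bits per letter in $M_{[j]}$ tends to $\sum_s[e_s(\tau_{j,s})-e_s(k)]$. This is the limit in (11) at $l=0$ minus the limit at $l=k$, for $G=\{j\}$. It therefore equals $|\Delta_j|+O(\delta)$. By (1), each $M_j$ has rate at most $R_j+O(\delta)$.

*Step 2b: Passing to shared randomness.*

In *Protocol B*, $F$ is uniform on its alphabet $\mathcal F$ and independent of $X^n$. The messages are drawn from their conditional law given $(X^n,F)$ in Protocol A, and arbitrarily where that law is undefined.

The relative entropy of the law of $(X^n,F)$ in Protocol A with respect to its law in Protocol B is $\sum_s\ell^F_s-H(F|X^n)$, which tends to zero. By Pinsker's inequality, the total variation distance between the two protocols tends to zero. The pair $(F,M)$ has $O(n)$ bits, so Lemma 2 shows that (12) also holds in Protocol B.

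In Protocol B, $H(F|Y_l^n)=\log|\mathcal F|$ for every $l$. Hence (12) holds with $H(M_{[G]}|Y_l^n,F)$ in place of $H(F,M_{[G]}|Y_l^n)$, and likewise at $l-1$. Fix one such $n$.

*Step 3: Removing the shared randomness and testing.*

Form a superblock from $|\mathcal F|$ blocks of length $n$. Encode the blocks independently, using each value of $F$ exactly once. This encoder needs no shared randomness. Its entropies per letter are the averages over $F$ from Step 2b. Let $n'=n|\mathcal F|$. For views $T,T'$ whose levels are grid points $a\le b$, we obtain
$$\frac1{n'}\big[H(M_{[G]}|T^{n'})-H(M_{[G]}|T'^{\,n'})\big]=\Delta_G(a,b]+O(\delta).\tag{13}$$

Now encode $r$ superblocks independently, ignore any leftover letters, and let $r\to\infty$. Taking $T=W_g$ and $T'=(W_g,S_g)$ in (13) shows that the leakage is $\Delta_{G_g}(a_g,b_g]+O(\delta)$.

At Detector $j$, the log-likelihood ratios of the superblocks are i.i.d. copies of
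$$\log\frac{p(M_{[j]}|Z_j^{n'})}{p(M_{[j]}|C_j^{n'})}.$$
By (13), their mean under $H_0$ is $n'd_j$, where $d_j=\Delta_j(c_j,z_j]+O(\delta)$. The detector accepts $H_0$ when their sum exceeds $rn'(d_j-\delta)$. Its type I error tends to zero by the law of large numbers. Its type II error is at most $2^{-rn'(d_j-\delta)}$.

Finally, let $\pi$ and the arrays $\Delta^A$ satisfy (2)–(4). The observer draws $A\sim\pi$ independently of the source, announces it with $K$ bits on link 0, and uses the code for $\Delta^A$. Detectors outside $A$ declare $H_1$. Then (2) gives the type I constraints. Conditions (3) and (4) give the exponents and leakages up to $O(\delta)$. Letting $\delta\to0$ proves achievability. ∎

### C. Proof of Theorem 1: converse and privacy constraints

The set described by (1)–(4) is closed. Indeed, along a convergent sequence of tuples the arrays are bounded, by (1). We may therefore pass to limits of $\pi$ and of the arrays, and admissibility is preserved by Lemma 1.

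It thus suffices to take an achievable tuple and $\delta>0$, and to establish (1)–(4) with $\theta_j-2\delta$ in place of $\theta_j$.

*Step 4: Identifying the detectors that a code serves.*

Let $p$ denote the law under $H_0$, and put
$$\lambda_j=\log\frac{p(M_{[j]}|Z_j^n)}{p(M_{[j]}|C_j^n)},\qquad\bar\lambda_j=\mathbb E[\lambda_j\,|\,X^n,M].$$
Since $\lambda_j$ is the log-likelihood ratio of Detector $j$,
$$p\{\lambda_j\le n(\theta_j-\delta)\}\le\alpha_{n,j}+2^{n(\theta_j-\delta)}\beta_{n,j}\le\epsilon_j+o(1).$$
Lemma 3 gives $\mathbb E(\lambda_j-\bar\lambda_j)^2=O(n)$. Define the random set
$$\mathbf A=\{j:\bar\lambda_j\ge n(\theta_j-2\delta)\}.$$
By Chebyshev's inequality, $\Pr\{j\notin\mathbf A\}\le\epsilon_j+o(1)$. Pass to a subsequence on which the law of $\mathbf A$ converges to a pmf $\pi$. Then (2) holds.

The set $\mathbf A$ is a function of $(X^n,M)$. It therefore has the same law under both hypotheses, and conditioning on it leaves the channel from $X^n$ to every view unchanged.

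*Step 5: Extracting the arrays.*

If $\pi(A)=0$, let $\Delta^A$ be the zero array. Otherwise let $\eta=\pi(A)/2$, and let a tilde denote conditioning on $\{\mathbf A=A\}$. For large $n$ we have $\tilde p\le p/\eta$. Along a further subsequence, the bounded quantities
$$\tfrac1n\big[\tilde H(M_{[G]}|Y_{l-1}^n)-\tilde H(M_{[G]}|Y_l^n)\big]=\tfrac1n\tilde I(M_{[G]};Y_l^n|Y_{l-1}^n)\tag{14}$$
converge for all $A$, $G$ and $l$. Call the limiting row $\Xi^A_G$, and put $\Delta_j^A=\Xi^A_{\{j\}}$.

Each $\Delta^A_j$ is admissible by Theorem 3. The right side of (14) can only grow when messages are added, so
$$\Delta^A_j\ge\Delta^A_{j^-},\qquad\Xi_G^A\ge\max_{j\in G}\Delta_j^A.\tag{15}$$
Summing (14) over $l$ gives $|\Delta_j^A|=\lim\frac1n\tilde I(M_{[j]};X^n)$. Hence $|\Delta^A_0|\le R_0$, and
$$|\Delta_j^A|-|\Delta_{j^-}^A|=\lim\tfrac1n\tilde I(M_j;X^n|M_{[j^-]})\le R_j.$$
So $\Delta^A$ fits $\boldsymbol R$.

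*Step 6: Bounding the exponents and leakages.*

For any view $T$, the difference
$$\tilde{\mathbb E}\big[-\log p(M_{[j]}|T^n)\big]-\tilde H(M_{[j]}|T^n)$$
is a conditional relative entropy of $\tilde p$ with respect to $p$. It therefore lies in $[0,\log(1/\eta)]$. For $j\in A$ this gives
$$n(\theta_j-2\delta)\le\tilde{\mathbb E}\bar\lambda_j=\tilde{\mathbb E}\lambda_j=\tilde H(M_{[j]}|C_j^n)-\tilde H(M_{[j]}|Z_j^n)+O(1).$$
The views $C_j$ and $Z_j$ have levels $c_j$ and $z_j$. Dividing by $n$ yields $\theta_j-2\delta\le\Delta_j^A(c_j,z_j]$.

For privacy, use $H(\mathbf A)\le K$ to get
$$I(S_g^n;M_{[G_g]}|W_g^n)\ge I(S_g^n;M_{[G_g]}|W_g^n,\mathbf A)-K.$$
Expand the conditional information over the values of $\mathbf A$, and drop the nonnegative terms with $\pi(A)=0$. Dividing by $n$ gives
$$L_g\ge\sum_{A:\,\pi(A)>0}\pi(A)\,\Xi^A_{G_g}(a_g,b_g].$$
Together with (15), this proves (4). ∎

### D. Proofs of the corollaries

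*Corollary 1.* On the Gray-Wyner network, (1) gives $\Delta_0\le\min_i\Delta_i$, and (5) follows. Conversely, suppose (5) holds. By Lemma 1, $\gamma\min_i\Delta_i$ is admissible for every $\gamma\in[0,1]$. Take $\Delta_0$ of this form with $|\Delta_0|=\min\{R_0,|\min_i\Delta_i|\}$. Then (1) holds. ∎

*Corollary 2.* The symbols crossing a minimum cut determine $M_{[G]}$, so it takes at most $2^{n\mu_G}$ values. Steps 4–6 use the tree only to verify (1). Here they give admissible rows satisfying (6), with $|\Delta_G|\le|\Xi_G|\le\mu_G$.

Conversely, put $\Delta_0=\min(\Delta_1,\Delta_2)$, $R_0=|\Delta_0|$ and $R_j=|\Delta_j|-|\Delta_0|$. Theorem 1 supplies Gray-Wyner codes with rates approaching these, and
$$R_0+R_j\le\mu_{\{j\}},\qquad R_0+R_1+R_2=|\max(\Delta_1,\Delta_2)|\le\mu_{\{1,2\}}.$$
Ramamoorthy and Wesel [17] proved that, under these three cut conditions, each private message can be routed to its sink while the common message is multicast by a separate network code. Their result is for integer rates and extends by scaling, with arbitrarily small slack on each edge. Sink $j$ then receives a function of $(M_0,M_j)$ from which it recovers both messages. The errors and leakages are thus those of the Gray-Wyner code. ∎

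*Formula (7).* Let $N_j$ be the concave function attached to $\Delta_j$ by Lemma 1(b). Zero leakage forces $u_{1,l}=0$, and hence $u_{0,l}=0$, whenever $t_l\le b$. So (1) gives
$$N_2(b)\ge2^{-2R_2},\qquad N_2(1)\ge2^{-2(R_0+R_2)}.$$
Bounding $N_2(z_2)$ below by the chords over $[0,1]$ and $[b,1]$ gives the two terms of (7).

For equality, let $N_0=N_1$ equal 1 on $[0,b]$ and decrease linearly to $2^{-2R_0}$ at $t=1$. Let $N_2$ be linear on $[0,b]$ and on $[b,1]$, with
$$N_2(0)=1,\qquad N_2(1)=2^{-2(R_0+R_2)},\qquad N_2(b)=\max\{2^{-2R_2},\,1-b+bN_2(1)\}.$$
Then $N_2$ is concave and $N_2/N_0$ is nonincreasing. The array fits $\boldsymbol R$ and attains (7). ∎

## Appendix A: Preliminary Lemmas

**Lemma 1.** *(a) In both models, $\kappa_l$ is strictly increasing, and $\psi_l=\kappa_{l+1}\circ\kappa_l^{-1}$ is increasing and convex. The admissible rows form a closed convex set that contains $0$ and is closed under maxima and minima.*

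*(b) In the Gaussian model, a row $\Delta\ge0$ is admissible if and only if the piecewise linear function $N$ with $N(t_l)=2^{-2\Delta(0,t_l]}$ is concave.*

*Proof.* (a) We have $\varphi(x)=\sum_{r\ge1}\varphi_rx^r$. In the Gaussian model $\varphi_r=\frac{\log e}{2r}$, and in the binary model $\varphi_r=\frac{\log e}{2r(2r-1)}$. Thus
$$\kappa_l(u)=\sum_{r\ge1}\varphi_r(t_l^r-t_{l-1}^r)u^r$$
has positive coefficients. The ratio of corresponding coefficients of $\kappa_{l+1}'$ and $\kappa_l'$ is
$$\rho_r=\frac{\int_{t_l}^{t_{l+1}}(x/t_l)^{r-1}dx}{\int_{t_{l-1}}^{t_l}(x/t_l)^{r-1}dx},$$
which is increasing in $r$.

The quotient $\kappa'_{l+1}(u)/\kappa'_l(u)$ is the mean of $\rho_r$ under weights proportional to the terms of $\kappa_l'(u)$. Its derivative with respect to $\ln u$ is the covariance of $r$ and $\rho_r$ under these weights, which is nonnegative. Hence $\psi_l$ is convex.

A row is admissible exactly when each entry $\Delta_l$ lies in the interval $\kappa_l(\mathcal U)$ and $\Delta_{l+1}\ge\psi_l(\Delta_l)$. These conditions define a convex set. Maxima and minima of rows correspond to maxima and minima of the sequences $(u_l)$, which remain nondecreasing.

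Bounded rows have their parameters in a compact subset of $\mathcal U$, because in the Gaussian model $\kappa_k(u)\to\infty$ as $u\to1$. Closedness follows by continuity.

(b) The relation $\Delta_l=\kappa_l(u_l)$ says that $N$ is a positive multiple of $1-u_lt$ on $[t_{l-1},t_l]$. The logarithmic derivative $-u/(1-ut)$ is decreasing in $u$. So concavity at $t_l$ is equivalent to $u_l\le u_{l+1}$.

It remains to show that the pieces of a concave $N$ have this form. Each piece, extended to $[0,1]$, is nonincreasing and lies above $N$, so it is positive on $[0,1]$. It is therefore a positive multiple of $1-ut$ for some $u\in[0,1)$. ∎

**Lemma 2.** *Let $P$ and $Q$ be laws of $(M,T)$ at total variation distance $\tau$, where $M$ has a finite alphabet $\mathcal M$. Then*
$$|H_P(M|T)-H_Q(M|T)|\le\tau\log|\mathcal M|+1.$$

*Proof.* Write $P=(1-\tau)O+\tau P'$ and $Q=(1-\tau)O+\tau Q'$ for probability laws $O,P',Q'$. Conditioning on the mixture component lowers the conditional entropy by between zero and one bit. Hence both entropies lie between $(1-\tau)H_O(M|T)$ and that number plus $\tau\log|\mathcal M|+1$. ∎

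**Lemma 3.** *Let $X^n$ be i.i.d., let $M$ be a finite-valued message generated from it, and let $M'$ be a function of $M$. Let the view $T$ be finite-valued or jointly Gaussian with $X$. Then*
$$\mathbb E\,\mathrm{Var}\big(\log p(M'|T^n)\,\big|\,X^n,M\big)=O(n),$$
*uniformly over encoders.*

*Proof.* Suppose $T$ is finite-valued. Given $(X^n,M)$, the letters $T_i$ are independent. The Efron–Stein inequality [18, Thm. 3.1] gives $\mathrm{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th variable. Take $f=\log p(M'|T^n)$ and $f_i=\log p(M'|T^{\setminus i})$, where $T^{\setminus i}$ omits letter $i$. Then
$$f-f_i=\log p(T_i|M',T^{\setminus i})-\log p(T_i).$$
After averaging over $(X^n,M)$, each term on the right has a second moment bounded by a constant that depends only on $|\mathcal T|$.

Suppose $T$ is Gaussian. By sufficiency we may take $T=Y(t)$. The conditional variance is zero for $t\in\{0,1\}$. For other $t$, differentiating the Gaussian kernel gives
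$$\nabla_y\ln p(m'|y)=\frac{\sqrt t}{1-t}\big(\mathbb E[X^n|y,m']-\mathbb E[X^n|y]\big).$$
The difference of conditional means has mean squared norm at most $\mathbb E\|X^n-\mathbb E[X^n|T^n]\|^2=n(1-t)$.

Given $(X^n,M)$, the vector $T^n$ is normal with covariance $(1-t)I$. The Gaussian Poincaré inequality [18, Thm. 3.20] states that $\mathrm{Var}f\le(1-t)\mathbb E\|\nabla f\|^2$ for this law. The mean conditional variance of $\ln p(M'|T^n)$ is therefore at most $nt$. ∎

## Appendix B: Proof of Theorem 2

For each $s$, the first $s$ prefixes are functions of $V_s^n$, and the others contain $\sum_{i>s}\ell_i$ bits. This proves the upper bound in (a).

For the lower bounds, fix $v_m^n$ and another sequence $\hat v_m^n$. Let $s$ be the largest index with $\hat v_s^n=v_s^n$. The two sequences agree in all layers up to $s$ and differ in all later layers. They therefore produce the same $B[\ell]$ with probability $2^{-\sum_{i>s}\ell_i}$. Given $T^n$, the sequences $\hat v^n_m$ with a given $s$ have total probability at most $p(v_s^n|T^n)$. Jensen's inequality yields
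$$\mathbb E_{\mathcal B}H(B[\ell]\,|\,T^n)\ge-\mathbb E\log\sum_{s=0}^mp(V_s^n|T^n)\,2^{-\sum_{i>s}\ell_i}.\tag{16}$$

Let $\xi_s=\log p(V_s^n|T^n)+nH(V_s|T)$. This is a sum of $n$ centered i.i.d. terms. They have all moments, since $\Pr\{-\log p(V_s|T)>x\}\le|\mathcal V_s|2^{-x}$. Hence $\mathbb E|\xi_s|=O(\sqrt n)$ and $\mathbb E\xi_s^4=O(n^2)$.

The $s$th summand in (16) is at most $2^{\xi_s-\Gamma}$. The right side of (16) is thus at least $\Gamma-\log(m+1)-\sum_s\mathbb E|\xi_s|$. This proves (a).

Under the hypothesis of (b), factoring out the summand $s=0$ gives
$$0\le\sum_i\ell_i-\mathbb E_{\mathcal B}H(B[\ell]\,|\,T^n)\le\sum_{s\ge1}\mathbb E\log\big(1+2^{\xi_s-n^{3/4}}\big).$$
Put $x=n^{3/4}/2$. The event $\{\xi_s\le x\}$ contributes at most $2^{-x}\log e$. On its complement the logarithm is at most $1+\xi_s$, so the contribution is at most $(x^{-4}+x^{-3})\mathbb E\xi_s^4=O(n^{-1/4})$. This proves (b). ∎

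## Appendix C: Proof of Theorem 3

Let $\Delta$ be the limiting row. It is nonnegative by data processing. The law of $Y_l^n$ is at most $1/\eta$ times its i.i.d. law. Its relative entropy $\mathsf D_l$ with respect to that law therefore lies in $[0,\log(1/\eta)]$.

*Gaussian model.* By the Cauchy–Schwarz inequality, $|\mathbb E\|Y_l^n\|^2-n|\le\sqrt{2n/\eta}$. Hence
$$h(Y_l^n)=\frac n2\log2\pi+\frac{\log e}2\,\mathbb E\|Y_l^n\|^2-\mathsf D_l=\frac n2\log(2\pi e)+O(\sqrt n).$$
Since $Y_0^n$ is independent of $M$, we have $\Delta(0,t_l]=\lim\frac1nI(M;Y_l^n)$. It follows that
$$2^{-2\Delta(0,t_l]}=\lim\frac1{2\pi e}\,2^{\frac2nh(Y_l^n|M)}.\tag{17}$$

Costa's theorem [11] states the following. If a random vector $X^n$ has a density, finite entropy and finite second moment, and $N^n$ is an independent standard normal vector, then $s\mapsto2^{\frac2nh(X^n+\sqrt sN^n)}$ is concave on $[0,\infty)$.

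Given any value $m$ of positive probability, $X^n$ has a bounded density and a finite second moment $nP_m$, so the theorem applies. Call the resulting concave function $\mathsf N_m$. Then
$$2^{\frac2nh(Y(t)^n|M=m)}=t\,\mathsf N_m\Big(\frac{1-t}t\Big)$$
is concave on $(0,1]$, because the perspective of a concave function is concave. It lies between $2\pi e(1-t)$ and $2\pi e(1-t+tP_m)$. It is therefore continuous at $0$ and concave on $[0,1]$.

The function $t\mapsto2^{\frac2nh(Y(t)^n|M)}$ is a weighted geometric mean of these positive concave functions, so it is concave. By (17) and Lemma 1(b), $\Delta$ is admissible.

*Binary model.* Here $H(Y_l^n)=n-\mathsf D_l=n-O(1)$, so
$$\Delta_l=\lim d_l,\qquad\text{where }d_l=\tfrac1n\big[H(Y_{l-1}^n|M)-H(Y_l^n|M)\big].$$
The admissible rows form a closed set. It thus suffices to show that $(d_1,\dots,d_k)$ is admissible for each $n$.

Let $J$ be uniform on $[1:n]$ and independent of everything else. Put
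$$\Omega_l=\big(M,\,J,\,(Y_{l,i})_{i<J},\,(Y_{l-1,i})_{i>J}\big),\qquad\sigma_l=\mathbb E[X_J|\Omega_l].$$
Replace the letters of $Y_{l-1}^n$ by those of $Y_l^n$ one at a time, and apply the chain rule at each replacement. This gives
$$d_l=H(Y_{l-1,J}|\Omega_l)-H(Y_{l,J}|\Omega_l)=\mathbb E\,\kappa_l(\sigma_l^2).$$
The second equality holds because the channel noise at position $J$ is independent of $(X_J,\Omega_l)$. In particular, $d_l\in\kappa_l([0,1])$.

The variable $\Omega_l$ is obtained from $\Omega_{l+1}$ by passing each observed letter through one more stage of the cascade. Thus $X_J\to\Omega_{l+1}\to\Omega_l$ is a Markov chain, and $\sigma_l=\mathbb E[\sigma_{l+1}|\Omega_l]$.

The function $\sigma\mapsto\kappa_{l+1}(\sigma^2)$ is convex, since it is a series in even powers with positive coefficients. The function $\psi_l$ is convex by Lemma 1. Two applications of Jensen's inequality give
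$$d_{l+1}=\mathbb E\,\kappa_{l+1}(\sigma_{l+1}^2)\ge\mathbb E\,\kappa_{l+1}(\sigma_l^2)=\mathbb E\,\psi_l\big(\kappa_l(\sigma_l^2)\big)\ge\psi_l(d_l).$$
So $(d_1,\dots,d_k)$ is admissible. ∎
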